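# A SHORT PROOF OF THE MONOTONICITY OF BEST RESPONSES IN NONCOMPACT SUPERMODULAR GAMES WITH NESTED SECTIONS

Claude

*Autonomous unpublished manuscript*

Flores-Hernández and Montes-de-Oca obtained increasing greatest best responses for supermodular games on Euclidean spaces with sup-compact payoffs, when each player's feasible set grows or shrinks with the strategies of the opponents. Their theorem is proved here in full from an intersection of compact sets, one chain of inequalities and the maximization of a linear function. A short proof is also given that their Round–Robin algorithm converges when the joint strategy set has a least element and compact projections. Their further assertion that the limit is feasible is proved for two players and refuted for three.

*Keywords:* supermodular game, increasing best response, sup-compact function, Round–Robin optimization

*Classification:* 91A10

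## 1. INTRODUCTION

The subject of this note is the main theorem of Flores-Hernández and Montes-de-Oca [2, Theorem 3.3]. It concerns supermodular games with sup-compact payoffs and feasible sets that are monotone under inclusion. Without compactness of the joint strategy set, it states that the best responses form ascending compact sublattices whose greatest elements increase.

The closest earlier work is that of Topkis [4, 5, 6]. His method treats separately the lattice property of the maximizers, their dependence on the parameter, the subcompleteness of compact sublattices, and the monotonicity of extremal selections [6, Theorems 2.7.1, 2.8.1, 2.3.1 and 2.8.3]. The proof in [2] follows this route, partly through [1]. It adds Rieder's measurable selection theorem [3] to obtain maximizers, and a separate computation for growing feasible sets. The more recent treatment of compact joint strategy sets by Yu [7] also rests on Topkis's monotonicity theorem and on subcompleteness.

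The proof given here invokes none of these results, and it is shorter than what is obtained by writing them out, for three reasons.

- One chain of inequalities replaces the three computations for a fixed parameter, for shrinking sets and for growing sets. Supermodularity is simply applied in the larger of the two feasible sets.
- One choice, a best response with the largest sum of coordinates, gives both the greatest element and its monotonicity. Subcompleteness is never needed.
- Existence and compactness follow together from Cantor's intersection theorem, with no measurability or joint semicontinuity.

The gain lies in the removal of steps, and no new principle is claimed. The chain adapts Topkis's exchange argument and its variant in [2, Remark 2.9], and the two compactness devices are standard.

The application to Round–Robin optimization [2, Theorems 4.2 and 4.3] is shortened as well. One of its assertions, that the limit is feasible, is false in general. It is replaced below by sufficient conditions that cover all the two-player games considered in those theorems.

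Section 2 contains the whole argument for the main theorem, Section 3 states it for games, and Section 4 treats the algorithm.

## 2. MONOTONE MAXIMIZERS

### 2.1. Terminology

Euclidean spaces carry the componentwise order $\preceq$, with componentwise minimum $\wedge$ and maximum $\vee$. A *sublattice* is a subset closed under both operations. A function is *increasing* if it preserves $\preceq$. A correspondence $x\to B(x)$ is *ascending* if $x\preceq y$, $a\in B(x)$ and $b\in B(y)$ imply $a\wedge b\in B(x)$ and $a\vee b\in B(y)$.

Let $\mathbb K$ be a nonempty sublattice of $\mathbb R^p\times\mathbb R^q$, and put
$$A(x)=\{a:(x,a)\in\mathbb K\},\qquad X=\{x:A(x)\neq\emptyset\}.$$
The sections $A(\cdot)$ are *increasing* if $A(x)\subset A(y)$ for all $x\preceq y$ in $X$, and *decreasing* if the reverse inclusion always holds. In either case they are *nested*: for each pair $x\preceq y$ in $X$, one of $A(x)$, $A(y)$ contains the other.

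**Assumption 2.1.** The sections are nested, and $f:\mathbb K\to\mathbb R$ has the following properties.

a) $f(x,\cdot)$ is *supermodular*: $f(x,a)+f(x,b)\le f(x,a\wedge b)+f(x,a\vee b)$ for $x\in X$ and $a,b\in A(x)$.

b) $f$ is *superadditive*: $f(x,b)-f(x,a)\le f(y,b)-f(y,a)$ for $x\preceq y$ in $X$ and $a\preceq b$ in $A(x)\cap A(y)$.

c) $f$ is *sup-compact*: $\{a\in A(x):f(x,a)\ge s\}$ is compact for $x\in X$ and $s\in\mathbb R$.

### 2.2. Increasing maximizers

Let $A^*(x)$ be the set of maximizers of $f(x,\cdot)$ on $A(x)$.

**Lemma 2.2.** Under Assumption 2.1, the sets $A^*(x)$, $x\in X$, are nonempty compact sublattices, and $x\to A^*(x)$ is ascending. Each $A^*(x)$ has a greatest element $\beta(x)$ and a least element $\alpha(x)$, and both are increasing in $x$.

*Proof.* The set
$$A^*(x)=\bigcap_{a\in A(x)}\{c\in A(x):f(x,c)\ge f(x,a)\}$$
is the intersection of a chain of nonempty compact sets, so it is nonempty and compact.

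Let $x\preceq y$, $a\in A^*(x)$ and $b\in A^*(y)$. Since $\mathbb K$ is a sublattice, $a\wedge b\in A(x)$ and $a\vee b\in A(y)$. Choose $z\in\{x,y\}$ with $A(z)=A(x)\cup A(y)$. Then
$$
\begin{aligned}
0&\le f(x,a)-f(x,a\wedge b) &&\text{(optimality of }a)\\
&\le f(z,a)-f(z,a\wedge b) &&\text{(superadditivity, }x\preceq z)\\
&\le f(z,a\vee b)-f(z,b) &&\text{(supermodularity)}\\
&\le f(y,a\vee b)-f(y,b) &&\text{(superadditivity, }z\preceq y)\\
&\le 0 &&\text{(optimality of }b).
\end{aligned}
$$
All terms vanish, so $a\wedge b\in A^*(x)$ and $a\vee b\in A^*(y)$. Thus $A^*$ is ascending, and the case $x=y$ shows that its values are sublattices.

Let $\beta(y)$ maximize the sum of the coordinates on the compact set $A^*(y)$. For $x\preceq y$ and $a\in A^*(x)$, the point $a\vee\beta(y)$ lies in $A^*(y)$, and it would have a larger sum unless $a\preceq\beta(y)$. Hence $a\preceq\beta(y)$. Taking $x=y$ shows that $\beta(y)$ is the greatest element, and taking $a=\beta(x)$ shows that $\beta$ is increasing. Minimizing the sum and using $\wedge$ gives $\alpha$ in the same way. □

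## 3. INCREASING BEST RESPONSES

### 3.1. Supermodular games

The definitions are those of [2]. A game has players $N=\{1,\dots,n\}$, a set $\mathbb K\subset\prod_{i\in N}\mathbb R^{m_i}$ of feasible joint strategies, and payoffs $f_i:\mathbb K\to\mathbb R$. Write $x=(x_{-i},x_i)$, where $x_i$ is the strategy of player $i$, and put
$$A_i(x_{-i})=\{a_i:(x_{-i},a_i)\in\mathbb K\}.$$
Let $A_i$ and $X_{-i}$ be the projections of $\mathbb K$ on the coordinates of player $i$ and on those of the opponents, respectively.

The set $A_i^*(x_{-i})$ of *best responses* consists of the maximizers of $f_i(x_{-i},\cdot)$ on $A_i(x_{-i})$. An *equilibrium point* is an $x\in\mathbb K$ with $x_i\in A_i^*(x_{-i})$ for all $i$. The game is *supermodular* if $\mathbb K$ is a sublattice and each $f_i$, as a function of $(x_{-i},a_i)$, satisfies a) and b) of Assumption 2.1.

### 3.2. The main theorem

**Theorem 3.1.** Consider a supermodular game with $\mathbb K\ne\emptyset$. Suppose that, for each $i$, the payoff $f_i$ is sup-compact in the strategy of player $i$ and the sections $A_i(\cdot)$ are nested (for instance, decreasing or increasing). Then, for each $i$:

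i) $A_i^*(x_{-i})$ is a nonempty compact sublattice of $\mathbb R^{m_i}$ for every $x_{-i}\in X_{-i}$;

ii) $\sup A_i^*(x_{-i})$ exists and belongs to $A_i^*(x_{-i})$;

iii) $x_{-i}\to A_i^*(x_{-i})$ is ascending on $X_{-i}$;

iv) $x_{-i}\mapsto\sup A_i^*(x_{-i})$ is an increasing function from $X_{-i}$ to $A_i$.

Parts ii) and iv) also hold for $\alpha_i(x_{-i}):=\inf A_i^*(x_{-i})$.

*Proof.* This is Lemma 2.2 with $f=f_i$ and parameter $x_{-i}$. □

**Remark 3.2.** Theorem 3.1 contains [2, Theorem 3.3]. The hypotheses made there that $f_i$ is upper semicontinuous on $\mathbb K$ and that $A_i$ is a lattice have not been used.

### 3.3. Examples

Neither nesting nor supermodularity in the player's own strategy can be deleted. In both examples a player chooses $a=(a_1,a_2)$, and an opponent with zero payoff chooses $x$.

**Example 3.3.** Let $\mathbb K=\{(x,a)\in\{0,1\}^3:a_2=x\}$ and $f(x,a)=(1-2x)a_1$. The two sections are disjoint finite chains, so a), b) and c) of Assumption 2.1 hold. The best responses to $0$ and $1$ are the incomparable points $(1,0)$ and $(0,1)$.

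**Example 3.4.** Let $\mathbb K=\{0,1\}^3$ and $f(x,a)=(a_1-a_2)^2$. All of Assumption 2.1 holds except a), and $A^*(x)=\{(1,0),(0,1)\}$ is not a sublattice. Thus a), which is part of the definition of a supermodular game in [2], does not follow from b), contrary to [2, Remark 3.1 a)]. It is automatic for scalar strategies.

## 4. APPROXIMATION OF AN EQUILIBRIUM POINT

### 4.1. The Round–Robin algorithm

**Assumption 4.1.** The hypotheses of Theorem 3.1 hold, $\mathbb K$ has a least element $S$, and every $A_i$ is compact.

This covers the hypotheses of [2, Theorem 4.2], because $A_i=A_i(S_{-i})$ when $A_i(\cdot)$ is decreasing. By Theorem 3.1,
$$T_i(x)=(x_{-i},\alpha_i(x_{-i}))$$
defines an increasing map of $\mathbb K$ into itself. Hence every step of the following algorithm, due to Topkis [5], is well defined.

**Algorithm 4.2.** Put $u^0=S$. For $t\ge1$ put $u^t=T_i(u^{t-1})$, where $i\in N$ and $i\equiv t\pmod n$.

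The point denoted by $x^{k,i}$ in [2] is $u^{kn+i}$. The two-index induction used there reduces to a comparison of the sequence with its own shift.

**Theorem 4.3.** Under Assumption 4.1:

a) $(u^t)$ is increasing and converges to a point $x^*\in\prod_iA_i$;

b) if $u^t=\dots=u^{t+n-1}$ for some $t\ge1$, then $u^t$ is an equilibrium point;

c) if $u^t$ is an equilibrium point, then $u^s=u^t$ for all $s\ge t$.

*Proof.* a) Put $u^t=S$ for $t<0$. The inequality $u^{t-n}\preceq u^t$ is trivial for $t\le n$. It persists afterwards, since each step applies the same increasing map to both sides. The player $i$ who moves at time $t$ has not moved at times $t-n+1,\dots,t-1$, so
$$u_i^{t-1}=u_i^{t-n}\preceq u_i^t.$$
Thus the sequence increases, and it converges because it lies in the compact set $\prod_iA_i$.

b) Each player makes one of these $n$ moves, and so plays a best response at the common point.

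c) At an equilibrium point $u^t$, one has $\alpha_i(u^t_{-i})\preceq u^t_i$ for all $i$. Hence $u^{t+1}\preceq u^t$, and a) gives equality. The claim follows by induction. □

The correspondence $A_i(\cdot)$ is *lower hemicontinuous* if, whenever $y^k\to y$ in $X_{-i}$, each $a\in A_i(y)$ is the limit of points $a^k\in A_i(y^k)$. The next passage to the limit is the usual one [2, 6], with the feasibility requirement made explicit.

**Theorem 4.4.** Suppose that Assumption 4.1 holds, that each $f_i$ is continuous and that each $A_i(\cdot)$ is lower hemicontinuous. If $x^*\in\mathbb K$, then $x^*$ is an equilibrium point.

*Proof.* Given $a\in A_i(x^*_{-i})$, choose $a^k\in A_i(u^{kn+i}_{-i})$ with $a^k\to a$. Then $f_i(u^{kn+i}_{-i},a^k)\le f_i(u^{kn+i})$, and in the limit $f_i(x^*_{-i},a)\le f_i(x^*)$. □

### 4.2. Feasibility of the limit

Theorem 4.2 a) of [2] asserts that $x^*\in\mathbb K$, but its proof shows only that $x_i^*\in A_i$ for each $i$. The gap can be closed in the following cases.

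**Lemma 4.5.** Under Assumption 4.1, each of these conditions implies $x^*\in\mathbb K$:

a) $\mathbb K$ is closed;

b) all players have increasing sections;

c) all players except at most one have decreasing sections.

In particular, [2, Theorem 4.2] holds as stated for $n\le2$.

*Proof.* Case a) is immediate. For the others, choose $q^j\in\mathbb K$ with $q^j_j=x^*_j$, and put $p^j=(S_{-j},x^*_j)$.

b) For every $q\in\mathbb K$ and every player $l$, one has $S_l\in A_l(S_{-l})\subset A_l(q_{-l})$. So replacing $q_l$ by $S_l$ preserves feasibility. Doing this to $q^j$ for each $l\ne j$ gives $p^j\in\mathbb K$, and hence $x^*=\bigvee_jp^j\in\mathbb K$.

c) Let $A_j(\cdot)$ be decreasing for all $j\ne i$. For these $j$, one has $x_j^*\in A_j=A_j(S_{-j})$, so $p^j\in\mathbb K$. The join of these points and $S$ is $w=(x^*_{-i},S_i)\in\mathbb K$. Since
$$u_i^{kn+i}=\alpha_i(u_{-i}^{kn+i})\preceq\alpha_i(x^*_{-i})\quad\text{for all }k\ge0,$$
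it follows that $x_i^*\preceq\alpha_i(x^*_{-i})$. Therefore $x^*=(q^i\vee w)\wedge T_i(w)\in\mathbb K$. □

Among the games of [2, Theorem 4.2], the smallest remaining case has two players with increasing sections and one with decreasing sections. There the assertion fails.

**Example 4.6.** Let
$$\mathbb K=\big([0,1)^2\times\{0\}\big)\cup\big([0,1]^2\times\{1\}\big),\qquad f_3(x)=-x_3,$$
and, for $\{i,j\}=\{1,2\}$,
$$f_i(x)=\begin{cases}x_i-\dfrac{(1-x_j)^2}{4(1-x_i)},&x_3=0,\\[2mm] x_i,&x_3=1.\end{cases}$$

**Lemma 4.7.** Example 4.6 satisfies all hypotheses of Theorems 4.2 and 4.3 of [2], but Algorithm 4.2 converges to $(1,1,0)\notin\mathbb K$. In particular, the limit is not an equilibrium point.

*Proof.* The set $\mathbb K$ is a sublattice with least element $(0,0,0)$. Its projections $[0,1]$, $[0,1]$ and $\{0,1\}$ are compact lattices.

The sections of players 1 and 2 are $[0,1)$ when $x_3=0$ and $[0,1]$ when $x_3=1$. They are increasing and locally constant, hence lower hemicontinuous. The section of player 3 is $\{0,1\}$ on the relatively open subset $[0,1)^2$ of $[0,1]^2$, and $\{1\}$ elsewhere. It is decreasing and lower hemicontinuous.

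The payoffs are continuous on $\mathbb K$. They are sup-compact because the only noncompact sections equal $[0,1)$, and on these $f_i\to-\infty$ as $x_i\uparrow1$. Supermodularity in a scalar strategy is automatic, and $f_3$ is clearly superadditive. For $i\in\{1,2\}$ and $0\le a\le b<1$,
$$f_i(x_{-i},b)-f_i(x_{-i},a)=b-a-\frac{(1-x_3)(1-x_j)^2}{4}\left(\frac1{1-b}-\frac1{1-a}\right),$$
which is increasing in $(x_j,x_3)$. The strategy $b=1$ is feasible only when $x_3=1$, and then the difference is always $b-a$. So $f_i$ is superadditive.

Finally, let $x_3=0$, $s=1-x_i$ and $r=1-x_j$. Then $f_i=1-s-r^2/(4s)$ has its unique maximum at $s=r/2$. Player 3 keeps the strategy $0$ as long as it is feasible. By induction,
$$u^{3k}=\big(1-2^{1-2k},\,1-2^{-2k},\,0\big),\qquad k\ge1,$$
and this tends to $(1,1,0)$. □
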